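\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{ques}[thm]{Question}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Large Cycles Make Phylogenetic Networks Identifiable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Markov models on phylogenetic networks of arbitrary level, with no tree-child assumption. We show that if the cycles of a stack-free network are large, then its semi-directed topology is determined by the joint distributions of pairs of leaves. This holds under the general Markov model and its submodels, including CFN, Jukes-Cantor and GTR, at every nondegenerate parameter value and not only generically. It suffices that all cycles have length at least $31$ for planar networks, and length greater than $12(1+\log_2k)$ for arbitrary networks of level $k$. For pairwise data the logarithmic order cannot be improved. The proof turns the question into a discrete inverse boundary value problem.
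\end{abstract}

\maketitle

\section{Introduction}
\label{sec: introduction}

When lineages hybridize or exchange genes, their history is described by a phylogenetic network. A substitution process running along the network produces a distribution on site patterns, and likelihood methods try to recover the network from an estimate of this distribution. They can succeed only if different networks produce different distributions.

Gross and Long \cite{GL} proved that this is generically the case for Jukes-Cantor networks with a single cycle of length at least four. They asked about other substitution models, about the numerical parameters, and about networks with more reticulations. They also observed that the models of different networks can be nested, and asked whether the dimension phenomenon behind this is confined to small cycles. Their theorem has been extended to the Kimura models \cite{HS}, to triangle-free level-1 networks \cite{GIJ}, and, for the Jukes-Cantor model, to triangle-free strongly tree-child networks of level two \cite{EFG}. Two recent papers go further at level one. Brits, Holtgrefe, van Iersel and Martin \cite{BHIM} replace generic identifiability by identifiability at all parameter values, up to redirecting triangles, for the Jukes-Cantor and Kimura models. They also separate trees from networks of any level under Jukes-Cantor. Casanellas, Fern\'andez-S\'anchez, Gross, Hollering and Sullivant \cite{CFGHS} prove a weak form of generic identifiability for level-1 networks with cycles of length at least six under every equivariant model, and treat shorter cycles for the standard models. Small cycles are a real obstruction \cite{Currie}. At higher levels there are results for galled tree-child networks from quartet concordance factors \cite{AABR}. We know of no earlier theorem that recovers a network of level greater than two from site patterns, or that does so for any class of reticulate networks under GTR.

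In this paper we show that large cycles are enough, whatever the level, the substitution model, or the arrangement of the reticulations. A network is \emph{stack-free} if no reticulation is the child of another. This is a normalization, since contracting such an edge does not change the distribution and we allow reticulations to have any number of parents. We call a stack-free network \emph{long-eared} if every subgraph of minimum degree at least two contains six consecutive vertices of degree two. At level one this says that all cycles have length at least six. Parameters are \emph{regular} if the root distribution and inheritance probabilities are positive, the transition matrices are invertible, and the matrices on tree edges have positive entries. Our main result is the following.

\begin{thm}
\label{thm: main}
Let $\N$ and $\N'$ be long-eared networks on the same leaf set, with regular parameters for the general Markov model on $\kappa\ge 2$ states. Suppose neither has a cycle of length six. If every pair of leaves has the same joint distribution in the two models, then $\N$ and $\N'$ have the same semi-directed topology.

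Cycles of length six may be allowed, provided that one explicit determinant for each of them is nonzero.
\end{thm}

There is no exceptional set in the first statement, and the two networks may have different numbers of reticulations. They may even evolve under different submodels of the general Markov model. The hypothesis follows from a lower bound on cycle lengths alone.

\begin{cor}
\label{cor: girth}
Consider the class of all stack-free networks that satisfy at least one of the following conditions:
\begin{enumerate}[(i)]
\item the network has level at most one and every cycle has length at least $7$;
\item the network is planar and every cycle has length at least $31$;
\item the network has level $k\geq 1$ and every cycle has length greater than $12(1+\log_2k)$.
\end{enumerate}
In this class, the semi-directed topology is identifiable from pairwise distributions at all regular parameter values.
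\end{cor}

Some dependence on the level in (iii) is unavoidable.

\begin{thm}
\label{thm: sharp}
For every $g$ there are two binary stack-free networks, with different semi-directed topologies and all cycles of length at least $g$, such that a nonempty open set of regular Jukes-Cantor parameters on one gives distributions that also arise from regular Jukes-Cantor parameters on the other. If only pairwise distributions are compared, the networks can be chosen to have level $2^{O(g)}$.
\end{thm}

We also recover the numerical parameters for the usual time-reversible models, up to the known ambiguity at reticulations. Under GTR this includes the rate matrix and the inheritance probabilities (Corollary \ref{cor: numerical}).

Our method uses neither computed invariants nor restriction to small subnetworks. We attach to a network model a symmetric block matrix $K$ whose pattern of nonzero blocks is exactly the undirected graph of the network. The pairwise distributions give the boundary data of the equation $K\varphi=0$, with the leaves as the boundary. We then recover the graph and $K$ by removing one boundary vertex at a time. The operations we use are versions of the layer-stripping operations for electrical networks \cite{CIM,CGV}, which were studied on nonplanar graphs by Jekel \cite{Jekel}. The difficulty here is that the graph is unknown and need not be planar, and that $K$ is indefinite and far from generic. The key step is a unique continuation lemma: a solution whose boundary data involve at most three boundary vertices is supported on a forest. It is in the spirit of zero forcing \cite{AIM}, and of the reconstruction of graphs from boundary spectral data in \cite{BILL}. For trees, identifiability from pairwise distributions is classical \cite{Steel,Chang}. Pairwise average distances on networks were studied in \cite{XA}.

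Section \ref{sec: networks} defines the networks and their models. Section \ref{sec: linear} constructs the matrix $K$ and states the inverse problem. Section \ref{sec: results} solves that problem and proves the results above, and Section \ref{sec: discussion} lists some open problems.

\section{Phylogenetic Networks}
\label{sec: networks}

\begin{defn}
A \emph{phylogenetic network} $\N$ on a finite set $X$, with $|X|\geq2$, is a finite acyclic digraph without parallel edges in which
\begin{enumerate}[(i)]
\item exactly one vertex, the \emph{root}, has in-degree zero, and it has out-degree at least two;
\item the vertices of out-degree zero, the \emph{leaves}, have in-degree one and are the elements of $X$;
\item every other vertex is a \emph{tree vertex}, with in-degree one and out-degree at least two, or a \emph{reticulation}, with in-degree at least two and out-degree one.
\end{enumerate}
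It is \emph{binary} if each ``at least two'' is an equality.
\end{defn}

Edges entering a reticulation are \emph{reticulation edges}, and the others are \emph{tree edges}. The \emph{semi-directed topology} is obtained by suppressing the root if it has degree two and forgetting the directions of the tree edges. Forgetting all directions gives a graph $\Gamma(\N)$ in which every vertex other than a leaf has degree at least three. Cycles and planarity always refer to $\Gamma(\N)$, and we do not require the leaves of a planar network to lie on one face. The \emph{level} is the maximum of $|E|-|V|+1$ over the biconnected components of $\Gamma(\N)$. For binary networks this is the usual notion.

\begin{defn}
A \emph{thread} in a graph $H$ is a path on six vertices, all of degree two in $H$. A simple graph is \emph{long-eared} if every nonempty subgraph $H$ of minimum degree at least two contains a thread of $H$. A network $\N$ is long-eared if it is stack-free and $\Gamma(\N)$ is long-eared.
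\end{defn}

Subgraphs of long-eared graphs are long-eared, and all their cycles have length at least six. The condition is known in graph theory as path degeneracy; see \cite{GGH}. It does not require that leaves be attached near every part of the network.

\begin{ex}
Take a cycle of length eight that alternates between vertices $s_1,\dots,s_4$ and reticulations, with all edges directed into the reticulations. Give each reticulation a leaf as its child. Join $s_1,\dots,s_4$ by a rooted binary tree above them, and attach six new leaves along each of the four edges entering the $s_i$. A subgraph of minimum degree at least two either contains one of these four subdivided edges or is the original cycle. So this level-4 network is long-eared. It is not tree-child, since both children of each $s_i$ are reticulations.
\end{ex}

The next proposition is a standard type of argument, included for the constants.

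\begin{prop}
\label{prop: girth}
A stack-free network satisfying (i), (ii) or (iii) of Corollary \ref{cor: girth} is long-eared and has no cycle of length six.
\end{prop}

\begin{proof}
Each condition excludes cycles of length at most six. Suppose $H$ is a subgraph of minimum degree at least two with no thread. No component of $H$ is a cycle, as such a cycle would have length at most five.

In case (ii), suppress the vertices of degree two in $H$. The result is a planar multigraph of minimum degree at least three, so by Euler's formula it has a cycle of length at most five. Each of its edges represents a path of $H$ with at most six edges. Thus $H$ has a cycle of length at most $30$, a contradiction.

In the other cases, choose an end block $H_0$ of $H$, and let $z$ be its cut vertex. The block $H_0$ is $2$-connected, and its vertices other than $z$ have the same degree in $H_0$ as in $H$. (If $H_0$ is a whole component, let $z$ be any of its vertices.) In case (i), $H_0$ is a cycle of length at least seven, so $H_0-z$ contains a thread, a contradiction.

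In case (iii), suppress the degree-two vertices of $H_0$ other than $z$. The resulting multigraph has $\sum_v(\deg v-2)\le 2k-2$, and so has at most $2k-1$ vertices. If it has no cycle of length at most $2j$, then at least $1+2+\dots+2^j$ vertices lie within distance $j$ of $z$, and so $2^j\le k$. It therefore has a cycle of length at most $2(1+\log_2k)$. This gives a cycle of $H$ of length at most $12(1+\log_2k)$, again a contradiction.
\end{proof}

\subsection{Obtaining a distribution from a phylogenetic network}
\label{sec: distribution}

Fix a set of $\kappa\ge2$ states. The parameters of the \emph{general Markov model} on $\N$ are a root distribution $\pi$, a $\kappa\times\kappa$ stochastic matrix $M^e$ for each edge, and an inheritance probability $\delta_e$ for each reticulation edge. The $\delta_e$ sum to one at each reticulation. Independently at each reticulation, we keep one incoming edge, choosing $e$ with probability $\delta_e$. We then run the Markov process with parameters $\pi$ and $M^e$ down the resulting tree, and write $X_v$ for the state at $v$. The site pattern is $(X_x)_{x\in X}$. This is the model of \cite{GL}, with no restriction on the matrices.

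The parameters are \emph{regular} if $\pi$ and all $\delta_e$ are positive, all $M^e$ are invertible, and $M^e$ has positive entries whenever $e$ is a tree edge. Any continuous-time model with irreducible rate matrices and positive, finite branch lengths has regular transition matrices. The rate matrix may change from edge to edge.

If a reticulation $h$ has a reticulation child $h'$, we can contract the edge $hh'$, multiplying the matrices and the inheritance probabilities along each path through $h$. This preserves regularity and the distribution. It is the reason the order of stacked reticulations cannot be recovered \cite{PS,Sul}. For a network with stacks, our results apply to its contraction.

It is convenient to have the process run on $\Gamma(\N)$ itself. Suppose the root $\rho$ has just two children. The second vertex in a topological order is a child $a$ of $\rho$ that is not a reticulation; let $b$ be the other child. Delete $\rho$, make $a$ the root, and add an edge $ab$. Its matrix is the transition matrix from $X_a$ to $X_\rho$, given by Bayes' rule, multiplied by $M^{\rho b}$. This preserves regularity and the distribution. From now on we assume this has been done. The root is then a leaf or a vertex of degree at least three.

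\section{Pairwise distributions and an inverse boundary problem}
\label{sec: linear}

Let $\N$ be a stack-free network with regular parameters and with $\Gamma(\N)$ simple. Let $U$ be the set of vertices that are not reticulations. Call $v\in U$ \emph{hybrid} if its parent is a reticulation, which we denote by $h(v)$. In that case let $P(v)$ be the set of parents of $h(v)$. For any other $v\in U$, let $P(v)$ be the set of parents of $v$, which has at most one element. Since $\N$ is stack-free, $P(v)\subseteq U$.

For $u\in P(v)$, let $M^{uv}$ be the product of the matrices along the path of one or two edges just described. Let $\delta_{uv}$ be the inheritance probability on that path, or $1$ if $v$ is not hybrid. List $U$ in topological order. Given the states at all earlier vertices of $U$, the state of a nonroot vertex $v$ has distribution
\begin{equation}
\label{eq: conditional}
\sum_{u\in P(v)}\delta_{uv}\,M^{uv}(X_u,\cdot).
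\end{equation}
This is the description of the network model as a graphical model \cite{Sul}.

Let $Y_v$ be the indicator vector of the state $X_v$, minus its mean. It lies in the space of vectors in $\rr^\kappa$ with sum zero, which we identify with $\rr^d$, where $d=\kappa-1$. Let $A_{vu}$ be the restriction of $\delta_{uv}(M^{uv})^T$ to this space. By \eqref{eq: conditional},
\begin{equation}
\label{eq: sem}
Y_v=\sum_{u\in P(v)}A_{vu}Y_u+\varepsilon_v ,
\end{equation}
where $\varepsilon_v$ has conditional mean zero given the earlier states. In particular the $\varepsilon_v$ are uncorrelated. Regularity implies that each $A_{vu}$ is invertible. It also implies that $\Omega_v=\Var(\varepsilon_v)$ is positive definite, because $\pi$ and the distributions \eqref{eq: conditional} have full support. These are the only properties of \eqref{eq: sem} that we use.

\subsection{The matrix of a network model}

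The inverse of the covariance matrix of $(Y_v)_{v\in U}$ links the parents of each reticulation to one another, so its graph is not the network. We correct this by giving each reticulation a variable of its own, which acts as a Lagrange multiplier. For a function $\varphi$ from the vertices of $\Gamma(\N)$ to $\rr^d$, and for $v\in U$, put
\[
r_v=\varphi(v)-\sum_{u\in P(v)}A_{vu}\varphi(u).
\]
Define a symmetric matrix $K=(K_{uv})$, with $d\times d$ blocks indexed by all the vertices, by
\begin{equation}
\label{eq: K}
\begin{split}
\varphi^TK\varphi={}&\sum_{v\in U\text{ not hybrid}}r_v^T\,\Omega_v^{-1}\,r_v\\
&+\sum_{v\text{ hybrid}}\Bigl(2\,\varphi(h(v))^Tr_v-\varphi(h(v))^T\,\Omega_v\,\varphi(h(v))\Bigr).
\end{split}
\end{equation}

\begin{lemma}
\label{lem: K}
The matrix $K$ has the following properties.
\begin{enumerate}[(i)]
\item For $u\neq v$, the block $K_{uv}$ is invertible if $u$ and $v$ are adjacent in $\Gamma(\N)$, and is zero otherwise.
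\item $K$ is invertible, and $(K^{-1})_{uv}=\Cov(Y_u,Y_v)$ for all $u,v\in U$. In particular, $(K^{-1})_{vv}$ is positive definite for $v\in U$.
\item If $h$ is a reticulation with child $v$, and $u$ is a parent of $h$, then $(K^{-1})_{hh}=0$, $(K^{-1})_{uh}=0$ and $(K^{-1})_{vh}=I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Up to transposition, the only nonzero off-diagonal blocks are the following. If $v$ is not hybrid and has parent $u$, then $K_{vu}=-\Omega_v^{-1}A_{vu}$. If $v$ is hybrid and $h=h(v)$, then $K_{hv}=I$, and $K_{hu}=-A_{vu}$ for $u\in P(v)$. This proves (i).

The submatrix of $K$ indexed by the reticulations is block diagonal with invertible blocks $-\Omega_v$. Taking the Schur complement amounts to substituting $\varphi(h(v))=\Omega_v^{-1}r_v$ in \eqref{eq: K}, which gives $\sum_{v\in U}r_v^T\Omega_v^{-1}r_v$. With $A=(A_{vu})$ and $\Omega=\operatorname{diag}(\Omega_v)$, the matrix of this form is $(I-A)^T\Omega^{-1}(I-A)$. By \eqref{eq: sem}, this is the inverse of the covariance matrix of $(Y_v)_{v\in U}$, which proves (ii).

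For (iii), fix $c\in\rr^d$. Let $\varphi$ vanish on the reticulations, and define it on $U$ recursively by $r_v=c$ and $r_w=0$ for $w\ne v$. Then $\varphi(v)=c$, and $\varphi$ vanishes at all vertices that precede $v$. Differentiating \eqref{eq: K} shows that $K\varphi$ equals $c$ at $h$ and vanishes elsewhere. Hence $\varphi(w)=(K^{-1})_{wh}\,c$ for every vertex $w$.
\end{proof}

\subsection{Systems and their boundary data}

We now set aside the probabilistic origin of $K$.

\begin{defn}
A \emph{system} $(\Gamma,B,K)$ consists of a finite simple graph $\Gamma$, a set $B$ of vertices called \emph{terminals}, and a real symmetric block matrix $K$ with property (i) of Lemma \ref{lem: K}. The diagonal blocks are arbitrary. Vertices outside $B$ are \emph{interior}. A function $\varphi$ from the vertices to $\rr^d$ is \emph{harmonic} if $K\varphi$ vanishes at every interior vertex. Its \emph{boundary data} are the pairs
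\[
\bigl(\varphi(x),(K\varphi)(x)\bigr),\qquad x\in B .
\]
The \emph{boundary space} of the system is the set of boundary data of all harmonic functions.
\end{defn}

A \emph{change of gauge} replaces $K$ by $G^TKG$, where $G$ is invertible and block diagonal, with identity blocks at the terminals. It does not change the boundary space. Two systems with the same terminals are \emph{equivalent} if there is an isomorphism of their graphs, fixing every terminal, under which the matrices differ by a change of gauge.

A cycle $v_1\cdots v_6$ of length six is \emph{resonant} if
\begin{equation}
\label{eq: hexagon}
\det\begin{pmatrix}
K_{v_2v_1}&K_{v_2v_3}&0\\
0&K_{v_4v_3}&K_{v_4v_5}\\
K_{v_6v_1}&0&K_{v_6v_5}
\end{pmatrix}=0 .
\end{equation}
This condition does not depend on the gauge or on how the cycle is numbered. The determinant in \eqref{eq: hexagon} is the one referred to in Theorem \ref{thm: main}.

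\begin{rmk}
In a network model, resonance is a nongeneric condition, even when the transition matrices are fixed. Every cycle contains a reticulation edge $e$. As $\delta_e\to0$, the block of $e$ tends to zero. The determinant in \eqref{eq: hexagon} then tends, up to sign, to the product of the determinants of three invertible blocks. So it is a nonzero rational function of the inheritance probabilities.
\end{rmk}

\begin{defn}
A system is \emph{admissible} if its graph is long-eared, every interior vertex has degree at least three, and no cycle of length six is resonant.
\end{defn}

\begin{thm}
\label{thm: inverse}
Two admissible systems with the same terminals and the same boundary space are equivalent. The isomorphism between their graphs that fixes the terminals is unique.
\end{thm}

\section{Identifiability of long-eared networks}
\label{sec: results}

We first describe the harmonic functions whose boundary data are concentrated on a few terminals. We then use them to prove Theorem \ref{thm: inverse}, and finally return to networks.

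\subsection{Harmonic functions with small boundary support}

\begin{lemma}
\label{lem: forest}
Let $F$ be a long-eared graph, and let $Z$ and $W$ be sets of vertices with $|W|\le3$. Suppose that every edge has an end in $Z$, every vertex of $Z\setminus W$ has degree at least three, and every vertex outside $Z\cup W$ has degree at least two. Then either $F$ is a forest, or $F$ has a cycle $v_1\cdots v_6$ in which $v_1,v_3,v_5$ lie in $Z$, while $v_2,v_4,v_6$ lie outside $Z\cup W$ and have degree two in $F$.
\end{lemma}

\begin{proof}
Suppose $F$ has a cycle, and let $C$ be its largest subgraph of minimum degree at least two. Apart from components that are trees, $F$ is obtained from $C$ by attaching disjoint trees at some of the vertices. Call a vertex of $C$ \emph{marked} if it lies in $W$ or has a tree attached. Every vertex of degree one in $F$ lies in $W$. So each marked vertex accounts for a different element of $W$, and there are at most $|W|$ marked vertices.

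A vertex of $Z$ that has degree two in $C$ must be marked. Now $C$ contains a thread. The thread contains three disjoint edges, and hence three vertices of $Z$. Therefore $|W|=3$, and these three vertices are the only marked ones. In particular, we have shown:
\begin{equation}
\label{eq: two}
\text{under the hypotheses of the lemma, if $|W|\le2$ then $F$ is a forest.}
\end{equation}

Consider the subgraph of $C$ induced by the vertices of degree two in $C$, and let $P$ be its component containing the thread. Suppose $P$ is a path. Its ends are joined to vertices $a$ and $b$, possibly equal, of degree at least three in $C$. Every vertex of $Z$ in $C-P$ has degree at least three in $C$. So $C-P$ satisfies the hypotheses of the lemma with $\{a,b\}$ in place of $W$, and it is a forest by \eqref{eq: two}. But all of its vertices have degree at least two, except that $a$ may have degree one when $a=b$. No nonempty forest has this property.

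Thus $P$ is a cycle. It has length at least six, and its edges are covered by exactly three vertices of $Z$. So it has length six, and the vertices of $Z$ alternate with the others. The other three vertices are unmarked, so they lie outside $W$ and have degree two in $F$.
\end{proof}

For a harmonic function $\varphi$, let $Z(\varphi)$ be the set of vertices where $\varphi\ne0$. Let $W(\varphi)$ be the set of terminals where its boundary data are nonzero. Let $F(\varphi)$ be the subgraph consisting of $Z(\varphi)$, all edges that meet $Z(\varphi)$, and their ends. A vertex of $Z(\varphi)$ has the same degree in $F(\varphi)$ as in $\Gamma$.

\begin{lemma}[Unique continuation]
\label{lem: continuation}
Let $\varphi$ be harmonic in an admissible system, with $|W(\varphi)|\le3$. Then $F(\varphi)$ is a forest, and all of its vertices of degree at most one lie in $W(\varphi)$. If $|W(\varphi)|\le2$, then $\varphi$ vanishes at every interior vertex.
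\end{lemma}

\begin{proof}
Write $Z$, $W$ and $F$ for these objects. A vertex of $Z\setminus W$ is interior, so it has degree at least three in $F$. A vertex $v$ of $F$ outside $Z\cup W$ satisfies $\varphi(v)=0$ and $(K\varphi)(v)=0$, whether or not it is a terminal. It has a neighbor in $Z$. Since the blocks on edges are invertible, it must have a second one.

So Lemma \ref{lem: forest} applies. If its second alternative held, the equations $(K\varphi)(v_i)=0$ for $i=2,4,6$ would say that $(\varphi(v_1),\varphi(v_3),\varphi(v_5))$ is a null vector of the matrix in \eqref{eq: hexagon}. This is excluded, so $F$ is a forest. If $|W|\le2$, then $F$ has at most two vertices of degree one, and so has no vertex of degree three or more. Then $Z$ contains no interior vertex.
\end{proof}

Call a terminal a \emph{spike} if it has degree one and its neighbor is interior. Call an admissible system \emph{reduced} if every terminal of degree at most one is a spike, and no two spikes have the same neighbor.

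In a reduced system, let $\hat\Gamma$ be the graph obtained by deleting the spikes. The \emph{foot} $\hat x$ of a terminal $x$ is its neighbor if $x$ is a spike, and is $x$ itself otherwise. Different terminals have different feet. Every vertex of $\hat\Gamma$ has degree at least two in $\hat\Gamma$, and every vertex of degree exactly two is a foot.

\begin{lemma}
\label{lem: triples}
Let $\varphi\neq0$ be harmonic in a reduced system, with $|W(\varphi)|\le3$. Then $|W(\varphi)|=3$, and $\varphi$ is nonzero at exactly one vertex $z$ of $\hat\Gamma$, which we call its \emph{center}. Moreover, one of the following holds:
\begin{enumerate}[(a)]
\item $z$ is a foot and has two neighbors in $\hat\Gamma$, and the feet of $W(\varphi)$ are $z$ and these two neighbors;
\item $z$ is not a foot and has three neighbors in $\hat\Gamma$, and these are the feet of $W(\varphi)$.
\end{enumerate}
Let $x\in W(\varphi)$ with $\hat x\ne z$. Then $x$ is a spike if and only if $\varphi(x)\neq0$, and in that case $(K\varphi)(x)=K_{xx}\varphi(x)$.
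\end{lemma}

\begin{proof}
If $\varphi$ were nonzero only on spikes, it would fail to be harmonic at the foot of one of them. So $Z(\varphi)$ meets $\hat\Gamma$.

Enlarge the forest $F(\varphi)$ by attaching a new pendant edge at each element of $W(\varphi)$ that is not a spike. By Lemma \ref{lem: continuation}, the new forest has at most three vertices of degree one. So it has at most one vertex of degree three or more, and that vertex has degree exactly three. On the other hand, every vertex of $Z(\varphi)$ in $\hat\Gamma$ has degree at least three in the new forest. Hence there is exactly one such vertex $z$. It has two neighbors in $\hat\Gamma$ if it is a foot, and three otherwise.

Let $u$ be a neighbor of $z$ in $\hat\Gamma$, so that $\varphi(u)=0$. If $u$ is a terminal, then $(K\varphi)(u)=K_{uz}\varphi(z)\ne0$, and so $u\in W(\varphi)$. If $u$ is interior, then the equation $(K\varphi)(u)=0$ forces $u$ to be the foot of a spike $x$ with $\varphi(x)\ne0$. Since $\varphi(u)=0$, we have $(K\varphi)(x)=K_{xx}\varphi(x)$.

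Finally, if $z$ is the foot of a terminal $y$, then either $y=z$ or $y$ has degree one in $F(\varphi)$. In both cases $y\in W(\varphi)$. We have now found three elements of $W(\varphi)$, so there are no others.
\end{proof}

\subsection{Reconstructing the graph}

\begin{proof}[Proof of Theorem \ref{thm: inverse}]
Let $(\Gamma,B,K)$ and $(\Gamma',B,K')$ be the two systems. For a harmonic function $\varphi$ on one of them, a \emph{partner} $\varphi'$ is a harmonic function on the other with the same boundary data. Partners exist by hypothesis, and $W(\varphi')=W(\varphi)$.

We use induction on the total number of vertices. If $B$ is empty, then both graphs are empty, since a nonempty long-eared graph cannot have minimum degree at least three. Otherwise, it is enough to find a terminal $x$ to which one of the following two operations applies.

\medskip
\noindent\emph{Deletion.} Suppose that $x$ has no interior neighbor in either graph, and that $K_{yx}=K'_{yx}$ for all $y\in B$, including $y=x$. Delete $x$ from both systems. The harmonic functions of each new system are the restrictions of the old harmonic functions that vanish at $x$. Their boundary data at the remaining terminals are unchanged. So the new systems have the same boundary space.

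\medskip
\noindent\emph{Contraction.} Suppose that $x$ is a spike in both systems, with neighbors $u$ and $u'$, and that $K_{xx}=K'_{xx}$. Change gauge so that $K_{xu}=K'_{xu'}=I$. Delete $x$, and regard $u$ and $u'$ as the same new terminal. Let $K^\circ$ be the remaining submatrix of $K$. A harmonic function $\varphi$ of the new system extends uniquely to one of the old system, by $\varphi(x)=-(K^\circ\varphi)(u)$. The new boundary data at $u$ are
\[
\bigl(\varphi(u),(K^\circ\varphi)(u)\bigr)=\bigl((K\varphi)(x)-K_{xx}\varphi(x),\,-\varphi(x)\bigr),
\]
and those at the other terminals are unchanged. The same formula holds in the second system, so again the new boundary spaces are equal.

\medskip
Neither operation changes the degree of a vertex that remains interior, so the new systems are admissible. By induction they are equivalent, and the equivalence extends to the original systems. Any isomorphism of the original graphs that fixes $B$ restricts to an isomorphism of the new graphs that fixes their terminals, so uniqueness is inherited as well.

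We now find a suitable terminal. In the first two cases we exchange the two systems if necessary.

\medskip
\noindent\emph{Case 1: In one of the systems, say the first, some terminal $x$ has degree at most one and is not a spike.}

\smallskip
For $c\neq0$, let $\varphi$ equal $c$ at $x$ and zero elsewhere. It is harmonic, and $|W(\varphi)|\le2$. By Lemma \ref{lem: continuation}, a partner $\varphi'$ vanishes at all interior vertices. So it too equals $c$ at $x$ and zero elsewhere. Since $\varphi'$ is harmonic, $x$ has no interior neighbor in $\Gamma'$. Comparing boundary data gives $K_{yx}c=K'_{yx}c$ for all $y\in B$. As $c$ is arbitrary, deletion applies.

\medskip
\noindent\emph{Case 2: Case 1 does not hold, and in one of the systems, say the first, two spikes $x$ and $y$ have the same neighbor $u$.}

\smallskip
For $c\ne0$, put $\varphi(x)=c$ and $\varphi(y)=-K_{uy}^{-1}K_{ux}c$, and let $\varphi$ vanish elsewhere. Then $\varphi$ is harmonic, $W(\varphi)=\{x,y\}$, and $(K\varphi)(x)=K_{xx}c$.

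Let $\varphi'$ be a partner. Since $\Gamma'$ has no isolated vertex, Lemma \ref{lem: continuation} shows that $F(\varphi')$ is a path with ends $x$ and $y$, and that $\varphi'$ vanishes at all interior vertices. As $x\in Z(\varphi')$, the terminal $x$ has degree one in $\Gamma'$, and so it is a spike there. Hence $(K'\varphi')(x)=K'_{xx}c$. Thus $K_{xx}=K'_{xx}$, and contraction applies.

\medskip
\noindent\emph{Case 3: Both systems are reduced.}

\smallskip
The graph $\hat\Gamma$ is nonempty and has minimum degree at least two, so it contains a thread. The vertices of the thread are the feet $\hat x_1,\dots,\hat x_6$ of six distinct terminals.

For $2\le i\le5$ and $c\ne0$, define $\varphi_i^c$ as follows. It equals $c$ at $\hat x_i$ and zero on the rest of $\hat\Gamma$. At each spike it takes the unique value that makes it harmonic at the foot of that spike. The only neighbors of $\hat x_i$ in $\hat\Gamma$ are $\hat x_{i-1}$ and $\hat x_{i+1}$. So $\varphi_i^c$ is harmonic, and its boundary data vanish outside $\{x_{i-1},x_i,x_{i+1}\}$. By Lemma \ref{lem: triples}, this triple equals $W(\varphi^c_i)$. Note also that if $x_{i\pm1}$ is a spike, then $\varphi_i^c(x_{i\pm1})$ is an invertible linear function of $c$.

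Let $y_j$ be the foot of $x_j$ in $\Gamma'$, and put $T_i=\{y_{i-1},y_i,y_{i+1}\}$. Let $z_i$ be the center of a partner of $\varphi^c_i$. By Lemma \ref{lem: triples}, $z_i$ is adjacent to every element of $T_i$ other than itself. Two different vertices with this property would give a cycle of length three or four. So this property characterizes $z_i$, and in particular $z_i$ does not depend on $c$. Conversely, by the same lemma $z_i$ determines $T_i$, so $z_i\neq z_{i+1}$.

We claim that $y_i$ and $y_{i+1}$ are adjacent for $2\le i\le4$. Both lie in $T_i\cap T_{i+1}$. If they were not adjacent, then neither could equal $z_i$ or $z_{i+1}$. In that case $y_i\,z_i\,y_{i+1}\,z_{i+1}$ would be a cycle of length four, which is impossible. Thus $y_2y_3y_4y_5$ is a path. By the characterization of the centers,
\[
z_3=y_3\qquad\text{and}\qquad z_4=y_4 .
\]

Now apply the last statement of Lemma \ref{lem: triples} in both systems. For $x_2$ and $x_4$ use $\varphi_3^c$ and its partner, and for $x_3$ use $\varphi_4^c$ and its partner. We find that each of $x_2,x_3,x_4$ is a spike in $\Gamma$ if and only if it is a spike in $\Gamma'$. If one of them, say $x$, is a spike, then letting $c$ vary gives $K_{xx}=K'_{xx}$, and contraction applies.

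Otherwise $x_2,x_3,x_4$ are their own feet in both graphs, and the neighbors of $x_3$ are exactly $x_2$ and $x_4$ in both. Then $\varphi_3^c$ and its partner both equal $c$ at $x_3$ and zero elsewhere. As in Case 1, deletion applies to $x_3$.
\end{proof}

\subsection{Distinguishing networks}

\begin{proof}[Proof of Theorem \ref{thm: main}]
Let $K$ and $K'$ be the matrices \eqref{eq: K} of the two models. By Lemma \ref{lem: K}(i) and the hypotheses, $(\Gamma(\N),X,K)$ and $(\Gamma(\N'),X,K')$ are admissible systems.

The harmonic functions of the first system are the functions $K^{-1}j$ with $j$ supported on $X$. By Lemma \ref{lem: K}(ii), its boundary space is therefore
\[
\{(\Sigma j,\,j): j\in(\rr^d)^X\},\qquad\text{where }\ \Sigma=\bigl(\Cov(Y_x,Y_y)\bigr)_{x,y\in X}.
\]
The matrix $\Sigma$ is determined by the pairwise distributions. So the two systems have the same boundary space, and they are equivalent by Theorem \ref{thm: inverse}.

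A change of gauge does not affect which blocks of $K^{-1}$ vanish. By Lemma \ref{lem: K}, the reticulations are exactly the vertices $h$ with $(K^{-1})_{hh}=0$. The parents of such a vertex are exactly its neighbors $u$ with $(K^{-1})_{uh}=0$. Hence the isomorphism $\Gamma(\N)\to\Gamma(\N')$ preserves the reticulation edges and their directions.
\end{proof}

Corollary \ref{cor: girth} follows from Theorem \ref{thm: main} and Proposition \ref{prop: girth}.

We turn to the numerical parameters. Suppose that $\pi$ is stationary, and that the functions on the states with $\pi$-mean zero have a $\pi$-orthonormal basis $f_1,\dots,f_d$ such that
\[
M^ef_i=a^e_if_i,\qquad a_i^e>0,
\]
for every edge $e$. This holds for the continuous-time CFN, Jukes-Cantor and Kimura models, where the $a_i^e$ are the Fourier parameters. It also holds for GTR and its submodels. Define the \emph{weights} of the model to be the following numbers:
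\begin{itemize}
\item $a^e_i$, for each edge $e$ of $\Gamma(\N)$ that does not meet a reticulation;
\item $\delta_ea^e_ia^{e'}_i$, for each reticulation edge $e$, where $e'$ is the edge leaving its head.
\end{itemize}
The conditional distributions \eqref{eq: conditional} depend only on $\pi$, the $f_i$ and the weights. So no more than the weights can be recovered.

\begin{thm}
\label{thm: weights}
For such models on long-eared networks with regular parameters and no cycle of length six, the pairwise distributions and the basis $f_1,\dots,f_d$ determine all the weights.
\end{thm}

\begin{proof}
Consider two such models with the same basis and the same pairwise distributions. By Theorem \ref{thm: main} they have the same semi-directed topology, and by Theorem \ref{thm: inverse} there is only one way to identify their graphs.

Fix $i$. The scalar variables $Y_v=f_i(X_v)$ satisfy \eqref{eq: sem}, with the $i$th weights as the coefficients $A_{vu}$ and with all $\Omega_v>0$. So Section \ref{sec: linear} applies with blocks of size one. By Theorem \ref{thm: inverse}, the covariance matrices of $(Y_v)_{v\in U}$ in the two models differ only by a rescaling of the variables. In both models all variances equal one and all covariances are positive. So the two covariance matrices are equal.

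The weight of an edge $uv$ that does not meet a reticulation is $\Cov(Y_u,Y_v)$. The weights at a reticulation with child $v$ are the coefficients of the linear regression of $Y_v$ on $(Y_u)_{u\in P(v)}$. So the weights agree.
\end{proof}

\begin{cor}
\label{cor: numerical}
Let $\N$ be long-eared with no cycle of length six.
\begin{enumerate}[(i)]
\item If $\N$ is binary, with $n$ leaves and $r$ reticulations, then its Jukes-Cantor model has dimension $2n-3+2r$.
\item Under GTR with regular parameters, let $Q$ be the normalized rate matrix and let $t_e$ be the branch lengths. The pairwise distributions determine $Q$, and they determine $t_e$ for every edge that does not meet a reticulation. If $Q$ has two distinct nonzero eigenvalues, they also determine $\delta_e$ and $t_e+t_{e'}$ for every reticulation edge $e$.
\end{enumerate}
\end{cor}

\begin{proof}
In (i), the graph has $2n-3+3r$ edges, and there is one Jukes-Cantor weight for each edge that does not leave a reticulation. The weights range over an open set. By Theorem \ref{thm: weights}, the distribution is an injective polynomial function of them.

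In (ii), the distribution of one leaf is $\pi$. The transition matrix between two leaves is $\E[e^{\tau Q}]$, where $\tau>0$ is their distance in the randomly chosen tree. The function $\lambda\mapsto\E[e^{\tau\lambda}]$ is strictly increasing. So this matrix has the same eigenspaces as $Q$, and it provides a basis $f_1,\dots,f_d$ of eigenvectors. Let $\lambda_i$ be their eigenvalues for $Q$.

By Theorem \ref{thm: weights}, we know $e^{\lambda_it_e}$ for each edge $e$ that does not meet a reticulation. There is such an edge, namely the one joining the first two vertices in a topological order. This determines $Q$ up to scale, hence $Q$ itself, and then these $t_e$. Finally, the values of $\delta_ee^{\lambda_i(t_e+t_{e'})}$ at two distinct eigenvalues determine $\delta_e$ and $t_e+t_{e'}$.
\end{proof}

Part (i) shows that the dimension does not depend on the sizes or the arrangement of the cycles. This was conjectured for one cycle in \cite{GL}, and was proved for triangle-free level-1 networks in \cite{GKM}.

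\subsection{No fixed cycle length suffices}

\begin{proof}[Proof of Theorem \ref{thm: sharp}]
We may assume $g\ge3$. By \cite{ES}, there is a $4$-regular graph of girth at least $g$ on $m=2^{O(g)}$ vertices. Orient it along Euler tours to obtain a digraph $D$ in which all in-degrees and out-degrees equal two. Put $n=m(g+1)+1$. Let $J=4^n$ when comparing site pattern distributions, and $J=n^2$ when comparing pairwise distributions. Put $L=(J+1)g$.

Take vertices $(i,t)$ for $i\in V(D)$ and $0\le t\le L$, those with $t=L$ being leaves. For $t\geq1$, add a reticulation $h(i,t)$ with child $(i,t)$. Its parents are the two vertices $(i',t-1)$ with $i'\to i$ in $D$. Join the vertices $(i,0)$ by a rooted binary tree above them, and attach $g$ new leaves along each edge entering a vertex $(i,0)$.

Fix $i_0\in V(D)$, and write $v_j=(i_0,L-jg)$ for $0\le j\le J$. Subdivide the edge entering $v_0$ by a vertex $s_0$, and attach a new leaf to $s_0$. Call the result $\N_0$. For $1\le j\le J$, obtain $\N_j$ from $\N_{j-1}$ as follows. Subdivide the edge entering $v_j$ by a tree vertex $s_j$. Subdivide the edge $s_{j-1}v_{j-1}$ by a reticulation $k_j$. Then add the edge $s_jk_j$. Every $\N_j$ is binary and stack-free, and has the same $n$ leaves.

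All cycles of $\N_j$ have length at least $g$. A cycle through an added edge $s_ik_i$ must return across the $g$ layers spanned by that edge, and no other added edge spans them. A cycle through the tree at the top contains an edge that was subdivided $g$ times. Any other cycle projects to a closed walk without backtracking in the underlying graph of $D$.

Let $\mathcal V_j$ be the Zariski closure of the Jukes-Cantor model on $\N_j$, or of its set of pairwise distributions. It is irreducible. Its dimension is less than $J$, since a pairwise Jukes-Cantor distribution is determined by one number. Setting the inheritance probability of $s_jk_j$ to zero recovers the model on $\N_{j-1}$. So $\mathcal V_0\subseteq\dots\subseteq\mathcal V_J$, and therefore $\mathcal V_{j-1}=\mathcal V_j$ for some $j$.

Choose generic parameters on $\N_{j-1}$ with positive branch lengths and inheritance probabilities. Their image $p$ is a smooth point of $\mathcal V_j$, and the parameterization has rank $\dim\mathcal V_j$ there. So the regular parameters on $\N_{j-1}$ cover a neighborhood $O$ of $p$ in the real points of $\mathcal V_j$.

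The point $p$ also arises on $\N_j$, with positive branch lengths and with inheritance probability zero on $s_jk_j$. By continuity, all nearby regular parameters on $\N_j$ map into $O$, and these form a nonempty open set. The two networks have different numbers of reticulations, so their semi-directed topologies differ. Their level is at most $mL+J$, which is $2^{O(g)}$ when $J=n^2$.
\end{proof}

\section{Discussion and Open Problems}
\label{sec: discussion}

The models of distinct long-eared networks with no cycle of length six are disjoint at regular parameter values. For these networks, then, any nesting of varieties of the kind found in \cite{GL} can come only from degenerate or nonstochastic parameters, or from limits. This is true even for the two-state CFN model, for which the four-leaf computations in \cite{GL} were discouraging. Our results do not replace those of \cite{GL,GIJ,EFG,BHIM,CFGHS} on short cycles, which use particular substitution models and more than two leaves at a time.

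For pairwise data, Corollary \ref{cor: girth} and Theorem \ref{thm: sharp} show that the cycle length needed at level $k$ has order $\log k$. For the full site pattern distribution, our examples have level $2^{2^{O(g)}}$, which leaves a gap.

\begin{ques}
What cycle length guarantees that stack-free networks of level $k$ are identifiable from their site pattern distributions? Its order lies between $\log\log k$ and $\log k$.
\end{ques}

Under the general Markov model, Theorem \ref{thm: inverse} recovers the matrices $A_{vu}$ up to a linear change of coordinates at each interior vertex. Even for trees, triples of leaves are needed to reduce this ambiguity to a permutation of the states \cite{Chang}.

\begin{ques}
Do the distributions of triples of leaves determine the conditional distributions \eqref{eq: conditional} on a long-eared network, up to permuting the states at interior vertices?
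\end{ques}

Finally, two limitations matter in practice. We assume that all sites evolve at the same rate, and rate variation destroys the linear equations \eqref{eq: sem}. We also assume that the distributions are known exactly. The reconstruction uses only linear algebra on sets of at most three terminals, but errors may grow as vertices are removed. It would be useful to know how many sites are needed to carry it out reliably.

\begin{thebibliography}{99}

\bibitem{AIM} AIM Minimum Rank -- Special Graphs Work Group. Zero forcing sets and the minimum rank of graphs. \emph{Linear Algebra Appl.} 428, 2008.

\bibitem{AABR} E.~S. Allman, C.~An\'e, H.~Ba\~nos, and J.~A. Rhodes. Beyond level-1: identifiability of a class of galled tree-child networks. \emph{Bull. Math. Biol.} 87, 2025.

\bibitem{BILL} E.~Bl{\aa}sten, H.~Isozaki, M.~Lassas, and J.~Lu. Gelfand's inverse problem for the graph Laplacian. \emph{J. Spectr. Theory} 13, 2023.

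\bibitem{BHIM} J.~Brits, N.~Holtgrefe, L.~van Iersel, and S.~Martin. On tree-network distinguishability and full identifiability of phylogenetic networks. arXiv:2607.12919, 2026.

\bibitem{CFGHS} M.~Casanellas, J.~Fern\'andez-S\'anchez, E.~Gross, B.~Hollering, and S.~Sullivant. Phylogenetic networks evolving under equivariant models. arXiv:2612.22781, 2026.

\bibitem{Chang} J.~T. Chang. Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. \emph{Math. Biosci.} 137, 1996.

\bibitem{CGV} Y.~Colin de Verdi\`ere, I.~Gitler, and D.~Vertigan. R\'eseaux \'electriques planaires II. \emph{Comment. Math. Helv.} 71, 1996.

\bibitem{Currie} B.~Currie, A.~K. Englander, J.~A. Esparza-Lozano, E.~Gross, M.~Hill, C.~Long, D.~Olds, K.~O'Connor, U.~Ranasinghe, and C.~Sum. Semialgebraic conditions for identifying triangles in phylogenetic networks. arXiv:2606.26673, 2026.

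\bibitem{CIM} E.~B. Curtis, D.~Ingerman, and J.~A. Morrow. Circular planar graphs and resistor networks. \emph{Linear Algebra Appl.} 283, 1998.

\bibitem{EFG} A.~K. Englander, M.~Frohn, E.~Gross, N.~Holtgrefe, L.~van Iersel, M.~Jones, and S.~Sullivant. Identifiability of phylogenetic level-2 networks under the Jukes-Cantor model. bioRxiv preprint, 2025.

\bibitem{ES} P.~Erd\H{o}s and H.~Sachs. Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe} 12, 1963.

\bibitem{GGH} A.~Galluccio, L.~A. Goddyn, and P.~Hell. High-girth graphs avoiding a minor are nearly bipartite. \emph{J. Combin. Theory Ser. B} 83, 2001.

\bibitem{GKM} E.~Gross, R.~Krone, and S.~Martin. Dimensions of level-1 group-based phylogenetic networks. \emph{Bull. Math. Biol.} 86, 2024.

\bibitem{GL} E.~Gross and C.~Long. Distinguishing phylogenetic networks. \emph{SIAM J. Appl. Algebra Geom.} 2, 2018. arXiv:1706.03060.

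\bibitem{GIJ} E.~Gross, L.~van Iersel, R.~Janssen, M.~Jones, C.~Long, and Y.~Murakami. Distinguishing level-1 phylogenetic networks on the basis of data generated by Markov processes. \emph{J. Math. Biol.} 83, 2021.

\bibitem{HS} B.~Hollering and S.~Sullivant. Identifiability in phylogenetics using algebraic matroids. \emph{J. Symbolic Comput.} 104, 2021.

\bibitem{Jekel} D.~Jekel. Layering $\partial$-graphs and networks. arXiv preprint, 2016.

\bibitem{PS} F.~Pardi and C.~Scornavacca. Reconstructible phylogenetic networks: do not distinguish the indistinguishable. \emph{PLoS Comput. Biol.} 11, 2015.

\bibitem{Steel} M.~Steel. Recovering a tree from the leaf colourations it generates under a Markov model. \emph{Appl. Math. Lett.} 7, 1994.

\bibitem{Sul} S.~Sullivant. Phylogenetic network models as graphical models. arXiv preprint, 2025.

\bibitem{XA} J.~Xu and C.~An\'e. Identifiability of local and global features of phylogenetic networks from average distances. \emph{J. Math. Biol.} 86, 2023.

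\end{thebibliography}

\end{document}
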